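# Learning the centers of weight grouping priors in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian and Laplace Extremal Mixture priors (GEM and LEM) pull the weights of a logistic regression model towards $s$ centers, which are themselves fitted to data. It is asked how accurately any method can recover these centers when the weights really follow such a prior. The minimax error is determined, up to a constant factor, for $n$ Gaussian attributes and every number of records $m\ge n$. If $m$ is proportional to $n$ and $s\ge3$, the error is of order $n^{-1/(4s-4)}$ for both priors. As $m$ grows, it falls to $n^{-1/5}$ for GEM and to $n^{-1/3}$ for LEM, with exponents independent of the number of groups. These limits are reached at $m=n^{7/5}$ and $m=n^{5/3}$, respectively. The upper bound rests on a multiscale moment inequality for extremal mixtures. The lower bound uses pairs of center sets which share about twice as many moments as there are centers.

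*Keywords:* logistic regression, weight grouping, extremal mixtures, empirical Bayes, minimax rates

## 1. Introduction

Korzeń et al. (2013) proposed to regularize logistic regression with a prior proportional to the *maximum*, rather than the sum, of $s$ Gaussian or Laplace densities. Its logarithm is, up to normalization, the negative $s$-means or $s$-medians cost of the weights. The centers are learned together with the weights and are then used to interpret groups of attributes. It is therefore natural to ask how much the data can say about the centers.

Taking a maximum has a statistical side effect. The density has a kink halfway between every two neighboring centers, which makes even tightly packed centers visible. The weights, however, are seen only through class labels, and this blurs the kinks. In this paper we find the exact balance between the two effects. To our knowledge, no rates for the centers of an extremal mixture were known, even with directly observed weights. The closest earlier results are the following.

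Shin et al. (2019) define a normalized *max-mixture* model and show that its log-likelihood is within $\log s$ per observation of a generalized $k$-means criterion. Their aim is to build prediction sets. Duan et al. (2026) study Bayesian models based on the distance to a set, and Roulet et al. (2015) analyze regression with clustered weights. Our target is the minimax error for the hyperparameters of the prior.

For classical mixtures of $s$ Gaussians, the mixing distribution is estimated at the minimax rate $n^{-1/(4s-2)}$ in the Wasserstein distance (Heinrich & Kahn, 2018; Wu & Yang, 2020). We follow the general plan of Wu & Yang, namely moment comparison for the upper bound and moment matching for the lower one. Both steps need different arguments here, since an extremal mixture is not linear in its components and has no free mixing proportions. Ma & Yang (2026) obtain the rate $n^{-1/(2s)}$ for the maximum of $s$ shifted Gaussian *variables*. Despite the similar name, that model has a smooth density.

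Estimation of a prior has also been studied in high-dimensional linear regression. Lee & Deb (2026) obtain parametric rates for regular families, and Fan et al. (2026) determine the sample size needed for consistent nonparametric estimation. We treat binary labels and a singular family, and obtain matching bounds on the error.

Section 2 describes the model and Section 3 gives two deterministic results on extremal mixtures. The estimator is constructed in Section 4 and shown to be optimal in Section 5. Section 6 concludes. Proofs are collected in the Appendix.

## 2. Motivation and the model

Let $\alpha=2$ for GEM and $\alpha=1$ for LEM. Fix $\gamma>0$ and $K\ge1$, and let $\mathcal C$ be the family of nonempty subsets of $[-K,K]$ with at most $s$ elements. For $C\in\mathcal C$ the prior is
$$p_C(x)=q(C)\exp\big(-\gamma\, r_C(x)^\alpha\big),\qquad r_C(x)=\min_{c\in C}|x-c|,\tag{1}$$
where $q(C)$ is the normalizing factor.

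The weights $w_1,\dots,w_n$ are drawn independently from $p_C$. Independently of them, the inputs $\mathbf x_1,\dots,\mathbf x_m$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[1/\Lambda,\Lambda]$. The labels $d_i\in\{0,1\}$ are conditionally independent, with
$$P(d_i=1\mid \mathbf x_i,\mathbf w)=\frac1{1+\exp(-\mathbf w^T\mathbf x_i/\sqrt n)}.\tag{2}$$
The factor $1/\sqrt n$ keeps the log-odds of order one. Only the pairs $(\mathbf x_i,d_i)$ are observed. Errors are measured by the Hausdorff distance
$$H(C,C')=\max_{x\in C\cup C'}|r_C(x)-r_{C'}(x)|=\sup_{x\in\mathbb R}|r_C(x)-r_{C'}(x)|,$$
which penalizes both missed and spurious centers. We study
$$R(n,m)=\inf_{\widehat C}\ \sup_{C\in\mathcal C}\ E\,H(\widehat C,C),$$
where the infimum is over all, possibly randomized, estimators.

The $s$-means and $s$-medians updates, which ignore $q(C)$, do not solve this problem. If $C$ has at least two elements, then on the cell of the largest center $p_C$ is a symmetric density with its left tail removed. The mean and the median of that cell exceed the center. Thus $C$ is not a fixed point of the update even with infinitely many exactly known weights. An analogous bias for classical mixtures is well known (Bryant & Williamson, 1978).

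Throughout, $m\ge n$, and we write
$$\tau=\sqrt{n/m},\qquad k=2s-3-\alpha .$$
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $s,\gamma,K,\Lambda$.

## 3. Local moments of extremal mixtures

Let $\varphi_b$ be the $N(0,b^2)$ density and $\varphi=\varphi_1$. For a bounded function $f$, define its *local moments* at location $a$ and scale $b$ by
$$M_{j,a,b}(f)=\int\varphi^{(j)}(u)f(a+bu)\,du,\qquad \|f\|_{a,b}=\max_{0\le j\le 2s-1}|M_{j,a,b}(f)|.$$
The first result shows that a few local moments control the centers, with no separation assumption.

**Theorem 3.1.** *Fix a constant $b_*\ge2K$. Let $C,C'\in\mathcal C$, $H=H(C,C')$ and $g=p_C-p_{C'}$. If $s\le\alpha$, then $H\lesssim\|g\|_{0,b_*}$. If $s>\alpha$, then for every positive $b\in[H,b_*]$ there is $a\in b\mathbb Z$ with $r_C(a)<2b$ and $r_{C'}(a)<2b$ such that*
$$H^\alpha(H/b)^{k+1}\lesssim\|g\|_{a,b}+\|g\|_{0,b_*}.\tag{3}$$

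The proof is in Appendix A.1. At the scale $b=H$ the left side of (3) equals $H^\alpha$, whatever $s$ is. At the scale $b=1$ it equals $H^{2s-2}$. The next theorem supplies the configurations responsible for this loss.

**Theorem 3.2.** *Let $s>\alpha$. For every sufficiently small $\Delta>0$ there are sets $C,C'\subset[-\Delta,\Delta]$ with at most $s$ elements and $H(C,C')\gtrsim\Delta$, and a number $t\in[0,\Delta]$, such that*
$$G=\exp\big(-\gamma(r_C^\alpha+t)\big)-\exp\big(-\gamma r_{C'}^\alpha\big)$$
*vanishes outside $[-\Delta,\Delta]$, satisfies $|G|\lesssim\Delta^\alpha$, and has $\int x^jG(x)\,dx=0$ for $0\le j<k$.*

For GEM, the sets are a rescaled small perturbation of
$$\Big\{\cos\frac{(4i+1)\pi}{4(s-1)}:\ i=0,\dots,s-1\Big\}\tag{4}$$
and its mirror image (Appendix A.2). Set (4) is the projection of one half of a tilted regular polygon. For LEM, the sets interlace and have $s$ and $s-1$ elements. For example, when $s=3$, the pair $\{-2,0,2\}$, $\{-\sqrt3,\sqrt3\}$ solves the rescaled equations in the limit $\Delta\to0$. For general $s$ we use a fixed point argument (Appendix A.3).

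## 4. Estimation algorithm

### 4.1. Reducing the data to noisy weights

With Gaussian inputs, a linear statistic estimates the weights up to a scalar factor (Brillinger, 1982). We need an exact form of this fact, together with an estimate of the factor. Let
$$\mathbf S=\frac1m\sum_{i=1}^m(2d_i-1)\Sigma^{-1/2}\mathbf x_i,\qquad \mathbf Y=\sqrt n\,\Sigma^{-1/2}\mathbf S+\boldsymbol\xi,\tag{5}$$
where $\boldsymbol\xi\sim N(0,\tau^2(\Lambda I-\Sigma^{-1}))$ is added to decorrelate the noise. Put $\sigma=\tau\sqrt\Lambda$.

Let $h(\rho)=E[Z\tanh(\rho Z/2)]$ with $Z\sim N(0,1)$. This function is smooth, $h(0)=0$ and $0<h'\le1/2$. Choose constants $0<\rho_-<\rho_+$ such that $\rho_-^2\le E\,\mathbf w^T\Sigma\mathbf w/n\le\rho_+^2$ for all $C\in\mathcal C$. Let $\beta_-$ be the minimum of $h(\rho)/\rho$ on $[\rho_-,\rho_+]$, and define
$$\hat\rho=\arg\min_{\rho\in[\rho_-,\rho_+]}\big|h(\rho)^2-\|\mathbf S\|^2+\tau^2\big|,\qquad\hat\beta=h(\hat\rho)/\hat\rho.\tag{6}$$

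**Lemma 4.1.** *We have $\mathbf Y=\tilde\beta\mathbf w+\sigma\mathbf z$, where $\mathbf z\sim N(0,I)$ is independent of $\mathbf w$ and $\tilde\beta$ is a random scalar. Moreover, for some nonrandom $\beta\in[\beta_-,1/2]$, the variable $\eta=\min\{1,|\tilde\beta-\beta|+|\hat\beta-\beta|\}$ satisfies $E\eta^6\lesssim n^{-3}$.*

### 4.2. Estimating the local moments

Let $b_*=\max\{2K,4\sqrt\Lambda/\beta_-\}$. Let $b_0=\max\{\tau,n^{-1/(2\alpha+1)}\}$ if $s>\alpha$, and $b_0=1$ otherwise. We use the scales
$$\mathcal B=\{b_*2^{-l}:\ l=0,1,\dots,\ 2^{-l}\ge b_0\}.$$
At these scales the noise can be removed by narrowing the Gaussian kernel:
$$\widehat M_{j,a,b}=\frac{b^j}n\sum_{i=1}^n\varphi^{(j)}_{\nu(\hat\beta)}\big(Y_i/\hat\beta-a\big),\qquad\nu(t)=\sqrt{b^2-\sigma^2/t^2}.\tag{7}$$

**Lemma 4.2.** *For all $C\in\mathcal C$, $b\in\mathcal B$, $a\in\mathbb R$ and $j\le2s-1$,*
$$E\big|\widehat M_{j,a,b}-M_{j,a,b}(p_C)\big|\lesssim(nb)^{-1/2}.$$

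Both lemmas are proved in Appendix A.4.

### 4.3. The final algorithm

A candidate set $C'$ is tested only near its own centers. Its criterion is
$$Q(C')=\max\Big\{\big|\widehat M_{j,a,b}-M_{j,a,b}(p_{C'})\big|:\ j\le2s-1,\ b\in\mathcal B,\ a\in b\mathbb Z,\ r_{C'}(a)<2b\Big\}.\tag{8}$$
This involves at most $4s$ locations per scale, which is why no logarithmic factor appears in the error. The pair $(a,b)=(0,b_*)$ is always included. The function $Q$ is lower semicontinuous on the compact space $(\mathcal C,H)$, so it has a measurable minimizer. Figure 1 summarizes the procedure.

```
1: function C = groupCenters(data, s)
2:     compute the noisy weights Y by (5)
3:     estimate their scale by (6)
4:     estimate the local moments by (7)
5:     return a set of at most s centers in [-K, K] minimizing (8)
6: end function
```

Figure 1: The multiscale estimator of the centers.

## 5. Theoretical properties

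### 5.1. The minimax rate

The following theorem is the main result of the paper.

**Theorem 5.1.** *Let $m\ge n\ge1$. If $s\le\alpha$, then $R(n,m)\asymp n^{-1/2}$. If $s>\alpha$, then*
$$R(n,m)\asymp\delta:=\max\left\{n^{-\frac1{2\alpha+1}},\ \left(\frac1n\Big(\frac nm\Big)^{2s-\alpha-5/2}\right)^{\frac1{4s-4}}\right\}.\tag{9}$$
*In both cases the rate is attained by the estimator in Figure 1.*

The upper bound combines Theorem 3.1 with Lemma 4.2. For the lower bound, we must show that the full dataset resolves the prior no better than weights observed with noise of size $\tau$. This is the role of the next lemma.

**Lemma 5.2.** *For the sets $C,C'$ of Theorem 3.2, the total variation distance between the corresponding distributions of the dataset is*
$$O\Big(\sqrt n\,\min\big\{\Delta^{\alpha+1/2},\ \Delta^{2s-2}\tau^{-k-1/2}\big\}\Big).$$

The lemma is proved in Appendix A.5 and the theorem in Appendix A.6.

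### 5.2. Sample complexity

The two terms in (9) are equal at $m=n^{(2\alpha+3)/(2\alpha+1)}$. Beyond this point, further records do not improve the rate.

| Prior | Error for $m\asymp n$ | Limiting error | Reached at |
|---|---|---|---|
| GEM, $s\le2$; LEM, $s=1$ | $n^{-1/2}$ | $n^{-1/2}$ | $m=n$ |
| GEM, $s\ge3$ | $n^{-1/(4s-4)}$ | $n^{-1/5}$ | $m=n^{7/5}$ |
| LEM, $s\ge2$ | $n^{-1/(4s-4)}$ | $n^{-1/3}$ | $m=n^{5/3}$ |

For $s=3$, the value used in the experiments of Korzeń et al. (2013), the error is of order $\max\{n^{-1/5},n^{1/16}m^{-3/16}\}$ for GEM and $\max\{n^{-1/3},n^{3/16}m^{-5/16}\}$ for LEM.

Each extra attribute gives one more draw from the prior, but makes every draw harder to see. For $s\ge3$ and fixed $m$, the first term in (9) decreases with $n$ and the second increases. Equating them gives the following.

**Corollary 5.3.** *Let $s\ge3$. Then $\min_{n\le m}R(n,m)\asymp m^{-1/(2\alpha+3)}$. Hence, with the most favorable number of attributes $n\le m$, accuracy $\epsilon$ takes $\Theta(\epsilon^{-7})$ records for GEM and $\Theta(\epsilon^{-5})$ records for LEM.*

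## 6. Conclusions and future research

We have determined how accurately the centers of the GEM and LEM priors can be learned in model (1)–(2). When the numbers of records and attributes are comparable, the exponent deteriorates with $s$ almost as fast as for a classical mixture. With polynomially more records, the kinks of the prior become visible and $s$ disappears from the exponent.

The rates are worst-case and their constants depend on $s$. We assumed a known spread $\gamma$, no intercept, and a known, well-conditioned covariance matrix. The last assumption excludes large groups of strongly correlated attributes. Such designs, and the range $m<n$, remain open.

## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### Appendix A.1. Proof of Theorem 3.1

We say that a continuous function has *at most $l$ sign changes* if it does not take nonzero values of alternating signs at any $l+2$ increasing points. Testing such a function against a polynomial with the same signs is a classical device (Karlin & Studden, 1966). We use it in the following form.

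**Lemma A.1.** *Let $f$ be bounded and continuous, with at most $l\le2s-1$ sign changes. If $|f|\ge\lambda$ on a subinterval of $[a-b,a+b]$ of length $\theta b$, then $\|f\|_{a,b}\gtrsim\lambda\theta^{l+1}$.*

*Proof.* We may take $a=0$, $b=1$. There are at most $l$ points $u_i$ and a choice of sign such that
$$P(u)=\pm\prod_i\frac{u-u_i}{1+|u_i|}$$
satisfies $Pf\ge0$. The coefficients of $P$ are bounded, so $P\varphi$ is a combination of $\varphi,\dots,\varphi^{(l)}$ with bounded coefficients. Hence $\int|Pf|\varphi\lesssim\|f\|_{0,1}$.

On at least half of the given interval, all the distances $|u-u_i|$ are at least $\theta/(8s)$. There each factor of $P$ has modulus at least $|u-u_i|/(2+|u-u_i|)\gtrsim\theta$. Integrating over this set gives the claim. □

We also need a counting fact. The function $x\mapsto|x-c|^\alpha-|x-c'|^\alpha$ is monotone. Therefore, for every finite set $D$ and every real $t$,
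$$\{x:\ |x-c|^\alpha+t<r_D(x)^\alpha\}\ \text{ is an interval, possibly empty,}\tag{A.1}$$
as an intersection of intervals indexed by $c'\in D$. The set $\{r_C^\alpha+t<r_D^\alpha\}$ is the union of these intervals over $c\in C$.

**Step 1: the extreme centers.** Put $\epsilon=\|g\|_{0,b_*}$ and $t_0=\gamma^{-1}\log(q(C')/q(C))$, so that $t_0=O(1)$. Let $v=r_C^\alpha+t_0-r_{C'}^\alpha$. The function $g$ has the sign of $-v$, and $|g|\asymp|v|$ on $[-2K,2K]$. By (A.1), each of the sets $\{g>0\}$ and $\{g<0\}$ is a union of at most $s$ intervals. So $g$ has at most $2s-1$ sign changes.

On $[K,K+1]$ the function $v$ is affine, so $|v|$ is at least half of its maximum on a subinterval of length $1/4$. Lemma A.1 gives $|v|\lesssim\epsilon$ on $[K,K+1]$, and likewise on $[-K-1,-K]$. Let $c_-,c_+$ and $c'_-,c'_+$ be the smallest and largest elements of $C$ and $C'$.

For $\alpha=2$, the two affine pieces are $t_0+c_\pm^2-c_\pm'^2-2(c_\pm-c'_\pm)x$. Therefore
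$$|c_\pm-c'_\pm|\lesssim\epsilon,\qquad|t_0-t|\lesssim\epsilon,\qquad\text{where }t=0.$$
For $\alpha=1$, they are the constants $t_0\mp(c_\pm-c'_\pm)$. Therefore
$$|(c_++c_-)-(c'_++c'_-)|\lesssim\epsilon,\qquad|t_0-t|\lesssim\epsilon,\qquad\text{where }t=\frac{(c_+-c_-)-(c'_+-c'_-)}2.$$
This proves the theorem for $s\le\alpha$. From now on $s>\alpha$, $H>0$ and, by symmetry, $t\ge0$.

**Step 2: removing sign changes.** For $\alpha=2$, let
$$D=\{c_-,c_+\}\cup\big((C'\setminus\{c'_-,c'_+\})\cap[c_-,c_+]\big).$$
For $\alpha=1$, let $D$ be the translate of $C'$ with extreme points $c_-+t$ and $c_+-t$. In both cases $H(C',D)\lesssim\epsilon$. Put
$$\tilde g=q(C')\big[\exp(-\gamma(r_C^\alpha+t))-\exp(-\gamma r_D^\alpha)\big].$$
Since $r\mapsto e^{-\gamma r^\alpha}$ is Lipschitz on $[0,\infty)$, we have $\sup|g-\tilde g|\lesssim\epsilon$. Consequently
$$\|\tilde g\|_{a,b}\lesssim\|g\|_{a,b}+\epsilon.\tag{A.2}$$

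Each of $c_\pm$ is at distance $t$ from a point of $D$, so the interval (A.1) is empty for $c=c_\pm$. Thus $\{\tilde g>0\}$ is a union of at most $s-2$ intervals, and $\tilde g$ has at most $2s-4$ sign changes. For $\alpha=2$ the same argument applies to $\{\tilde g<0\}$, which leaves at most $2s-5$. In both cases $\tilde g$ has at most $k$ sign changes.

**Step 3: locating a discrepancy.** If $H(C',D)>H/16$, then $H\lesssim\epsilon$, and (3) holds with the grid point nearest to any element of $C$. Assume then that $H(C',D)\le H/16$, and write $\tilde v=r_C^\alpha+t-r_D^\alpha$.

Take $x_0\in C\cup C'$ with $|r_C(x_0)-r_{C'}(x_0)|=H$. For $|x-x_0|\le H/16$ we have $|r_C(x)-r_D(x)|\ge H/2$. On this interval $|\tilde v|\ge H^2/4$ if $\alpha=2$, and $|\tilde v|\ge H/4$ if $\alpha=1$ and $t\le H/4$. If $\alpha=1$ and $t>H/4$, take instead any $x_0\in C'$. Then $r_D(x)\le H/8$, and so $\tilde v(x)\ge H/8$, for $|x-x_0|\le H/16$.

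In all cases $|\tilde g|\gtrsim H^\alpha$ on an interval of length $H/8$ centered at some $x_0\in C\cup C'$. Let $a$ be a point of $b\mathbb Z$ nearest to $x_0$. Then $r_C(a),r_{C'}(a)\le H+b/2<2b$, and the interval lies in $[a-b,a+b]$. Lemma A.1 with $l=k$, together with (A.2), yields (3). □

### Appendix A.2. Proof of Theorem 3.2 for GEM

Let $N=s-1\ge2$, $\omega=\pi/(2N)$, $\psi_i=(2i+\frac12)\omega$ and $c_i=\cos\psi_i$. Then $c_0>c_1>\dots>c_N=-c_0$, and these points form the set (4), which we call $C$. For $1\le i,l\le N-1$, the sum $\psi_i+\psi_l$ is an odd multiple of $\omega$, so it differs from $\pi$. Hence $C\ne-C$, and the numbers $c_1^2,\dots,c_{N-1}^2$ are distinct.

Consider the composite midpoint rule
$$J(f)=\sum_{i=1}^N(c_{i-1}-c_i)\,f\Big(\frac{c_{i-1}+c_i}2\Big).$$
The derivative of $r_C^2$ has slope $2$ and drops by $2(c_{i-1}-c_i)$ at the $i$-th midpoint. Both $r_C^2$ and its derivative vanish at $\pm c_0$. Integrating twice by parts, we get for every odd polynomial $f$
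$$\int_{-c_0}^{c_0}r_C^2f''=2\int_{-c_0}^{c_0}f-2J(f)=-2J(f).\tag{A.3}$$
This identity remains true when $c_1,\dots,c_{N-1}$ are perturbed.

**Vanishing moments.** With $\vartheta_i=\psi_i-\omega$, the gaps equal $2\sin\omega\sin\vartheta_i$ and the midpoints equal $\cos\omega\cos\vartheta_i$. Let $f$ be odd of degree at most $2N-3$, and put $F(\vartheta)=f(\cos\omega\cos\vartheta)$. Then $F(\vartheta)\sin\vartheta$ is a combination of $\sin2l\vartheta$ with $1\le l\le N-1$. The $N$ angles $\vartheta_i$ have spacing $\pi/N$, so each of these sines sums to zero over them. Thus $J(f)=0$.

**Nondegeneracy.** For the same $f$, write $F(\vartheta)=\sum_ja_j\cos j\vartheta$, with $j$ odd and $j\le2N-3$. For $1\le i\le N-1$, direct differentiation gives
$$\begin{aligned}\frac{\partial J(f)}{\partial c_i}&=F(\psi_i+\omega)-F(\psi_i-\omega)-\tan\omega\,\big[F'(\psi_i+\omega)+F'(\psi_i-\omega)\big]\\&=-2\sum_ja_j\kappa_j\sin j\psi_i,\qquad\text{where }\kappa_j=\sin j\omega-j\tan\omega\cos j\omega.\end{aligned}$$
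We have $\kappa_j>0$ for $2\le j<2N$. For $j\omega<\pi/2$ this follows from the strict convexity of the tangent, and otherwise from the signs of the two terms.

The last sum has the form $\sin\psi_i\,P(c_i^2)$, with a polynomial $P$ of degree at most $N-2$. If it vanishes for all $N-1$ values of $i$, then $P=0$. In that case $a_j=0$ for $j\ge3$, so $f$ is linear. Hence the gradients of $J(x^3),J(x^5),\dots,J(x^{2N-3})$ with respect to $(c_1,\dots,c_{N-1})$ are linearly independent.

**Perturbation.** Consider the equations
$$\int_{-c_0}^{c_0}x^j\,\frac{1-\exp(-\lambda r_C(x)^2)}{\lambda}\,dx=0,\qquad j=1,3,\dots,2N-5.\tag{A.4}$$
For $N=2$ there are none, and no perturbation is needed. The left sides are smooth in $(c_1,\dots,c_{N-1},\lambda)$, also at $\lambda=0$, as one sees by integrating cell by cell. By (A.3) and the two preceding steps, at $\lambda=0$ the set (4) solves (A.4) with a Jacobian of full row rank. The implicit function theorem gives solutions $C_\lambda$ which converge to (4) as $\lambda\to0$.

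Take $\lambda=\gamma\Delta^2$, $t=0$, and the sets $\Delta C_\lambda$ and $-\Delta C_\lambda$. They have the same extreme points and their distance is of order $\Delta$. The function $G$ is odd, is supported in $[-\Delta,\Delta]$, and is $O(\Delta^2)$. Its even moments vanish by symmetry. Its odd moments of order less than $k=2N-3$ vanish by (A.4). □

### Appendix A.3. Proof of Theorem 3.2 for LEM

Let $N=2s-2$. For positive gaps $\mathbf e=(e_1,\dots,e_N)$ with sum $1$, put $c_0=0$ and $c_i=e_1+\dots+e_i$. Let $C$ consist of the points with even indices and $C'$ of those with odd indices. Define
$$v=r_C+e_1-r_{C'},\qquad v_\lambda=\frac{e^{-\lambda r_{C'}}-e^{-\lambda(r_C+e_1)}}\lambda.$$
Both functions vanish on $(-\infty,0]$. We will find $\epsilon>0$, depending only on $N$, such that for all small $\lambda>0$ the system
$$\int_0^1x^j\,dv_\lambda(x)=0,\qquad j=0,\dots,N-2,\tag{A.5}$$
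has a solution in $S_\epsilon=\{\mathbf e:\sum e_i=1,\ e_i\ge\epsilon\}$.

This suffices. The equation with $j=0$ gives $e_1=e_N$, so $v_\lambda$ vanishes outside $[0,1]$. After integration by parts, the other equations say that $v_\lambda$ is orthogonal to polynomials of degree less than $N-2=k$. We then take $\lambda=\gamma\Delta$, $t=\Delta e_1$, and the sets $\Delta C$ and $\Delta C'$, whose distance is at least $\epsilon\Delta$.

**The linearized system.** Let $x_i=(c_{i-1}+c_i)/2$ and $e_0=e_{N+1}=\infty$. On $[c_{i-1},c_i]$, the derivative $v'$ equals $2(-1)^{i+1}$ on the band
$$B_i=\big[x_i-\tfrac12\min(e_{i-1},e_i),\ x_i+\tfrac12\min(e_i,e_{i+1})\big]$$
and vanishes elsewhere. Let $\ell_i\le e_i$ be the length of $B_i$. Let $A(\mathbf e)$ be the $(N-1)\times N$ matrix with entries $2(-1)^{i+1}\int_{B_i}x^jdx$. With $v$ in place of $v_\lambda$, the left side of (A.5) is $A\mathbf 1$.

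By the Vandermonde formula and Cramer's rule, $A$ has full row rank and its kernel is spanned by the positive vector with coordinates
$$V_i=\int_{\prod_{l\ne i}B_l}\ \prod_{l<l';\ l,l'\ne i}(X_{l'}-X_l)\,d\mathbf X.$$
On the domain of integration, $X_{l'}-X_l\le2(x_{l'}-x_l)$. If every $B_l$ is shrunk by one half towards $x_l$, then also $X_{l'}-X_l\ge(x_{l'}-x_l)/2$. Therefore
$$V_i\asymp\frac W{F_i},\qquad F_i=\ell_i\prod_{l\ne i}|x_l-x_i|,\tag{A.6}$$
where $W>0$ does not depend on $i$. In the rest of this subsection, implied constants depend only on $N$.

**The fixed point.** Fix $\epsilon<1/N$. As $\lambda\to0$, $v_\lambda\to v$ uniformly in $x\in[0,1]$ and in $\mathbf e$. By integration by parts, the left side $\Psi_\lambda(\mathbf e)$ of (A.5) converges uniformly to $A\mathbf 1$. The pseudoinverse $A^+$ is continuous on the compact set $S_\epsilon$. So for small $\lambda$ the vector
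$$\mathbf u=\mathbf 1+A^+(\Psi_\lambda-A\mathbf 1)$$
is continuous on $S_\epsilon$, has coordinates in $[1/2,2]$, and satisfies $A\mathbf u=\Psi_\lambda$. System (A.5) therefore holds whenever the numbers $\Phi_i=u_i/V_i$ are all equal.

By Brouwer's theorem, some $\mathbf e\in S_\epsilon$ equals the Euclidean projection of $\mathbf e-\Phi(\mathbf e)$ onto $S_\epsilon$. Then $\Phi(\mathbf e)^T(\mathbf e'-\mathbf e)\ge0$ for all $\mathbf e'\in S_\epsilon$. This means that $\Phi_i=\min_l\Phi_l$ whenever $e_i>\epsilon$. By (A.6),
$$e_i>\epsilon\quad\Longrightarrow\quad F_i\lesssim F_l\ \text{ for all }l.\tag{A.7}$$
It remains to show that, for small enough $\epsilon$, (A.7) forces $e_i>\epsilon$ for all $i$.

**Excluding the boundary.** Let $y_i=x_{i+1}-x_i=(e_i+e_{i+1})/2$. We claim that $y_i\lesssim y_{i-1}$ for $2\le i\le N-1$. If $e_{i+1}\le e_i$, then $y_i\le2y_{i-1}$. Otherwise $e_{i+1}>\epsilon$, and (A.7) gives
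$$1\gtrsim\frac{F_{i+1}}{F_i}=\frac{\ell_{i+1}}{\ell_i}\prod_{l\ne i,i+1}\frac{|x_l-x_{i+1}|}{|x_l-x_i|}.$$
Here $\ell_{i+1}\ge e_i/2\ge\ell_i/2$. The factors with $l<i$ are at least $1$, and the one with $l=i-1$ is at least $y_i/y_{i-1}$. The factors with $l>i+1$ are at least $1/3$, because $x_l-x_{i+1}\ge e_{i+1}/2\ge y_i/2$. The claim follows.

The mirror argument gives $y_{i-1}\lesssim y_i$. Since $1/2\le\sum y_i\le1$, all $y_i\asymp1$, and hence $F_i\asymp\ell_i$.

Suppose that $e_l=\epsilon$ for some $l$. Then $F_l\lesssim\epsilon$. Every $\ell_i$ is $O(\epsilon)$, either because $e_i=\epsilon$ or by (A.7). Thus $e_1$, $e_N$ and all the numbers $\min(e_i,e_{i+1})$ are $O(\epsilon)$, while $e_i+e_{i+1}\gtrsim1$. For small $\epsilon$ the gaps must therefore alternate: $e_1=O(\epsilon)$, $e_2\gtrsim1$, $e_3=O(\epsilon)$, and so on. As $N$ is even, $e_N\gtrsim1$, a contradiction. □

### Appendix A.4. Proofs for the estimation algorithm

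*Proof of Lemma 4.1.* Write $X=O_*(a)$ if every fixed moment of $X/a$ is bounded. We use the inequalities of Whittle (1960). If the coordinates of $\mathbf X$ are independent, centered and $O_*(1)$, then
$$\mathbf a^T\mathbf X=O_*(\|\mathbf a\|),\qquad\mathbf X^TA\mathbf X-E\,\mathbf X^TA\mathbf X=O_*(\|A\|_F).$$
Let $\rho^2=\mathbf w^T\Sigma\mathbf w/n$ and $\rho_0^2=E\rho^2$. Both $\|\Sigma\mathbf 1\|$ and $\|\Sigma\|_F$ are at most $\Lambda\sqrt n$. Centering $\mathbf w$ gives $\rho^2-\rho_0^2=O_*(n^{-1/2})$, and so $\rho-\rho_0=O_*(n^{-1/2})$.

Condition on $\mathbf w$, and put $\mathbf u=\Sigma^{1/2}\mathbf w/(\rho\sqrt n)$ and $\mathbf g_i=\Sigma^{-1/2}\mathbf x_i$. The label $d_i$ depends on $\mathbf g_i$ only through $\mathbf u^T\mathbf g_i$. So the component of $\sqrt m\,\mathbf S$ orthogonal to $\mathbf u$ is standard Gaussian in that subspace. Complete it with an independent Gaussian component along $\mathbf u$ to a vector $\boldsymbol\zeta\sim N(0,I)$. This vector is independent of $\mathbf w$, and
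$$\mathbf S=U\mathbf u+\frac{\boldsymbol\zeta}{\sqrt m},\qquad U=\frac1m\sum_i(2d_i-1)\mathbf u^T\mathbf g_i-\frac{\mathbf u^T\boldsymbol\zeta}{\sqrt m}.$$
Substituting into (5) gives the required form of $\mathbf Y$, with $\tilde\beta=U/\rho$ and $\sigma\mathbf z=\tau\Sigma^{-1/2}\boldsymbol\zeta+\boldsymbol\xi$.

The summands in $U$ have conditional mean $h(\rho)$, so $U=h(\rho_0)+O_*(n^{-1/2})$. Set $\beta=h(\rho_0)/\rho_0$. Treating the cases $\rho\ge\rho_0/2$ and $\rho<\rho_0/2$ separately, we get
$$\min\{1,|\tilde\beta-\beta|\}\lesssim|U-h(\rho_0)|+|\rho-\rho_0|=O_*(n^{-1/2}).$$
Finally,
$$\|\mathbf S\|^2-\tau^2=U^2+\frac{2U\,\mathbf u^T\boldsymbol\zeta}{\sqrt m}+\frac{\|\boldsymbol\zeta\|^2-n}m=h(\rho_0)^2+O_*(n^{-1/2}).$$
The derivative of $h^2$ is bounded away from zero on $[\rho_-,\rho_+]$. Hence $\hat\rho-\rho_0$ and $\hat\beta-\beta$ are $O_*(n^{-1/2})$. □

*Proof of Lemma 4.2.* Every $b\in\mathcal B$ satisfies $b\ge4\sigma/\beta_-$ and $n^{-1/3}\le b\lesssim1$. In particular, $\nu(t)\asymp b$ for $t\ge\beta_-/2$. By Lemma 4.1, $\widehat M_{j,a,b}=V(\hat\beta,\tilde\beta)$, where
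$$V(t,t')=\frac1n\sum_{i=1}^n\frac{b^j}{\nu(t)^{j+1}}\varphi^{(j)}(X_i),\qquad X_i=\frac{(t'w_i+\sigma z_i)/t-a}{\nu(t)}.$$
For fixed $t,t'$ the summands are i.i.d. Integrating over $z_i$ gives
$$EV(t,t')=\int\varphi^{(j)}(u)\,\frac t{t'}\,p_C\Big(\frac t{t'}(a+bu)\Big)du.$$
Thus $EV(\beta,\beta)=M_{j,a,b}(p_C)$. Also $\|E\nabla V(\beta,\beta)\|\lesssim1$, because $p_C$ is Lipschitz and $p_C(x)+|xp_C'(x)|$ is bounded.

Let $\mathcal U$ be the square $|t-\beta|,|t'-\beta|\le\beta_-n^{-1/3}/2$, and put $W_i=1+|w_i|+|z_i|$. On $\mathcal U$ we have $\nu(t)X_i=w_i-a+O(bW_i)$. The first two derivatives of $\log\nu$ are bounded there, and those of $X_i$ are $O(W_i/b+|X_i|)$. All derivatives of $\varphi$ decay rapidly. So, uniformly on $\mathcal U$, the derivatives of order $l\le2$ of the $i$-th summand are $O(b^{-1-l}\Omega_i)$, where
$$\Omega_i=W_i^4\,(1+|w_i-a|/b)^{-2}.$$
Since $(1+|x|)^8p_C(x)$ is bounded, $E\Omega_i+E\Omega_i^2\lesssim b$. In particular, the average of the $\Omega_i$ has second moment $O(b^2+b/n)=O(b^2)$. Therefore
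$$\operatorname{Var}V(\beta,\beta)\lesssim\frac1{nb},\qquad E\|\nabla V(\beta,\beta)\|^2\lesssim1+\frac1{nb^3}\lesssim1,\qquad E\sup_{\mathcal U}\|\nabla^2V\|^2\lesssim b^{-4}.$$

On the event $(\hat\beta,\tilde\beta)\in\mathcal U$, apply Taylor's formula at $(\beta,\beta)$ and the Cauchy–Schwarz inequality. This event contributes to the expected error at most a constant times
$$(nb)^{-1/2}+(E\eta^2)^{1/2}+b^{-2}(E\eta^4)^{1/2}\lesssim(nb)^{-1/2},$$
where we used $nb^3\ge1$. The complementary event has probability $O(n^2E\eta^6)=O(1/n)$, and the error is always $O(1/b)$. It thus contributes $O(1/(nb))$, which is smaller. □

### Appendix A.5. Proof of Lemma 5.2

Let $T$ be a function of the dataset with values in $[0,1]$, and let $\mu(\mathbf w)=E[T\mid\mathbf w]$. We first show that for each fixed $l\ge1$ and every $\mathbf w$,
$$\sum_{j=1}^n\big(\partial_j^l\mu(\mathbf w)\big)^2\lesssim\tau^{-2l}.\tag{A.8}$$
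The argument uses higher-order scores, as in Bhattacharyya (1946).

Let $L=\prod_i\ell_i$ be the likelihood, where $\ell_i$ is the probability of the label $d_i$ as a function of the log-odds. For $p\ge1$, the variables $\varepsilon_{i,p}=\ell_i^{(p)}/\ell_i$ are bounded. Given the inputs and $\mathbf w$, they have mean zero and are independent for different $i$. For a unit vector $\mathbf a$ we have $\sum_ja_j\partial_j^l\mu=E[TX\mid\mathbf w]$, where
$$X=\sum_ja_j\frac{\partial_j^lL}L=n^{-l/2}\sum_{p_1+\dots+p_m=l}\binom l{p_1,\dots,p_m}\Big(\prod_{i:\,p_i>0}\varepsilon_{i,p_i}\Big)\sum_ja_j\prod_ix_{ij}^{p_i}.$$
Group the terms according to the set $I=\{i:p_i>0\}$. Each group has a bounded number of terms, and different groups are orthogonal.

There are $O(m^{l-1})$ groups with $|I|<l$. Each has second moment $O(n^{-l}\|\mathbf a\|_1^2)=O(n^{1-l})$.

There are at most $m^l$ groups with $|I|=l$. Each has second moment at most a constant times
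$$n^{-l}\sum_{j,j'}a_ja_{j'}(\Sigma_{jj'})^l\le n^{-l}\Lambda^l.$$
The inequality holds because the entrywise power of $\Sigma$ is a principal submatrix of its Kronecker power. Altogether $E[X^2\mid\mathbf w]\lesssim(m/n)^l$, which proves (A.8).

For $\theta\in[0,1]$, let $p_\theta=(e^{-\gamma r_{C'}^\alpha}+\theta G)/Z_\theta$, where $Z_\theta\asymp1$ is the normalizing constant. These densities join $p_{C'}$ to $p_C$ and are bounded away from zero on $[-1,1]$. With weights drawn from $p_\theta$, put
$$\mu_j(x)=E_\theta[\mu(\mathbf w)\mid w_j=x]-E_\theta\mu.$$
Since $\int\mu_jp_\theta=0$,
$$\frac d{d\theta}E_\theta T=\frac1{Z_\theta}\sum_j\int\mu_jG.\tag{A.9}$$
Moreover,
$$\sum_j\int_{-1}^1\big(\mu_j^{(l)}\big)^2\lesssim\tau^{-2l},\qquad l=0,\dots,k+1.\tag{A.10}$$
For $l\ge1$ this follows from (A.8) and Jensen's inequality. For $l=0$ it follows from $\sum_jE_\theta\mu_j(w_j)^2\le\operatorname{Var}_\theta\mu\le1$, which holds because the weights are independent.

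By (A.10) with $l=0$ and the Cauchy–Schwarz inequality, (A.9) is $O(\sqrt n\,\|G\|_2)=O(\sqrt n\,\Delta^{\alpha+1/2})$.

For the other bound, subtract from $\mu_j$ its Taylor polynomial of degree $k-1$ at zero (nothing if $k=0$). As $G$ is orthogonal to this polynomial,
$$\Big|\int\mu_jG\Big|\lesssim\Delta^{\alpha+1+k}\sup_{[-1,1]}\big|\mu_j^{(k)}\big|.$$
Since $\tau\le1$, every smooth $f$ satisfies $\sup_{[-1,1]}f^2\lesssim\tau^{-1}\int_{-1}^1f^2+\tau\int_{-1}^1(f')^2$. Hence (A.10) gives $\sum_j\sup_{[-1,1]}|\mu_j^{(k)}|^2\lesssim\tau^{-2k-1}$. As $\alpha+1+k=2s-2$, expression (A.9) is $O(\sqrt n\,\Delta^{2s-2}\tau^{-k-1/2})$.

Integrating over $\theta$ and taking the supremum over $T$ completes the proof. □

### Appendix A.6. Proof of Theorem 5.1

**Upper bound.** Let $C$ be the true set and $H=H(\widehat C,C)$. By Lemma 4.2,
$$EQ(C)\lesssim\sum_{b\in\mathcal B}(nb)^{-1/2}\lesssim(nb_0)^{-1/2}.$$
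If a pair $(a,b)$ occurs in (8) for both $C$ and $\widehat C$, then
$$\|p_C-p_{\widehat C}\|_{a,b}\le Q(C)+Q(\widehat C)\le2Q(C).$$
For $s\le\alpha$, Theorem 3.1 now gives $EH\lesssim n^{-1/2}$.

Let $s>\alpha$. Since $4s-4=(2k+1)+(2\alpha+1)$, definition (9) can be written as $\delta^{4s-4}=b_0^{2k+1}/n$. It follows that
$$\delta\le b_0,\qquad\delta^\alpha(\delta/b_0)^{k+1}=(nb_0)^{-1/2}.$$
Suppose that $H\ge\delta$, and let $b$ be the smallest element of $\mathcal B$ with $b\ge H$. Then $b\lesssim\max\{H,b_0\}$, so $H/b\gtrsim\delta/b_0$. Theorem 3.1 yields
$$\frac H\delta\le\Big(\frac H\delta\Big)^\alpha\lesssim\sqrt{nb_0}\,Q(C).$$
Thus in all cases $H\lesssim\delta\,(1+\sqrt{nb_0}\,Q(C))$, and $EH\lesssim\delta$.

**Lower bound.** We use Le Cam's two-point method (Tsybakov, 2009). If the data distributions under $C$ and $C'$ are within $1/2$ in total variation, then $R(n,m)\ge H(C,C')/8$.

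For $s>\alpha$, take the sets of Theorem 3.2 with $\Delta=\kappa\delta$, where $\kappa$ is a small constant. Depending on which term attains the maximum in (9), the bound of Lemma 5.2 is $O(\kappa^{\alpha+1/2})$ or $O(\kappa^{2s-2})$. For small $\kappa$ it is below $1/2$, so $R(n,m)\gtrsim\delta$.

For $s\le\alpha$, take $C=\{0\}$ and $C'=\{\kappa/\sqrt n\}$. The Kullback–Leibler divergence between the two distributions of $\mathbf w$ is $O(\kappa^2)$, and passing from $\mathbf w$ to the dataset cannot increase it. Pinsker's inequality gives $R(n,m)\gtrsim n^{-1/2}$. □
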